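\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fW}{f_{\rm Wig}}
\newcommand{\dK}{d_{\rm K}}
\newcommand{\deK}{\delta_{\rm K}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand\be{\begin{equation}}
\newcommand\ee{\end{equation}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp Rates in the Semicircle Law for Spherical Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spherical ensemble $S_\beta(N,r)$ is the Gaussian $\beta$-ensemble rescaled to have Frobenius norm $r$. For all $N\ge5$ and all $\beta>0$, we prove that the $L^1$ distance from the mean eigenvalue density of $S_\beta(N,\sqrt N)$ to the semicircle is within absolute constant factors of
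\[
\min\Big\{1,\ \frac1N\Big(\frac2\beta+\sum_{j=1}^N j^{-2/\beta}\Big)\Big\}.
\]
In the same sense, the Kolmogorov distance has order $\min\{1,(1+2/\beta)/N\}$. The exact $L^1$ rates for the orthogonal, unitary and symplectic ensembles are therefore $1/N$, $(\log N)/N$ and $1/\sqrt N$. If $\beta$ varies with $N$, the densities converge in $L^1$ if and only if $N\beta\to\infty$ and $\beta/\log N\to0$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Since Wigner \cite{Wig}, the semicircle density
\be
\fW(x)\ :=\ \frac1{2\pi}\sqrt{(4-x^2)_+}
\ee
has been found as the limiting density of states of many matrix ensembles; see \cite{Meh} for background. The speed of convergence is a more delicate matter. At finite $N$ the mean density oscillates on the scale of the eigenvalue spacing, and the size of the oscillation depends on the Dyson index $\beta$ and on the distance to the edge of the spectrum.

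We study this question for the uniform measure on a Frobenius sphere. These ensembles go back to Rosenzweig under the name \emph{fixed trace ensembles} (see \cite[Chapter 27]{Meh} and \cite{ACMV,DC}), and were defined for all $\beta>0$ in \cite{CD}. Kopp and Miller \cite{KM} call them \emph{spherical ensembles}. For $\beta=1,2,4$ they express the spherical moments through the Gaussian ones and deduce a semicircle law \cite[Theorem 1.4]{KM}, and their plots for $\beta=2$ show rapid convergence. The method of moments gives weak convergence, with no rate. Zhou, Liu and Qian \cite{ZLQ} proved weak convergence for every fixed $\beta>0$. For $\beta=2$, G\"otze and Gordin \cite{GG} proved that the density converges uniformly on compact subsets of $(-2,2)$.

More is known for the Gaussian ensembles. The Kolmogorov distance from the mean spectral distribution to the semicircle is $O(1/N)$ for $\beta=2$ \cite{GT} and for $\beta=1$ \cite{TTK}, and the pointwise estimate in \cite{GT} gives an $L^1$ bound $O((\log N)/N)$ for $\beta=2$. For general fixed $\beta$, the work of Najnudel and Vir\'ag \cite{NV} gives the Kolmogorov bound $O_\beta(\sqrt{\log N}/N)$. Desrosiers and Forrester \cite{DF} computed the oscillating corrections to the density at a fixed bulk point when $\beta$ is a fixed even integer. Recently Nikeghbali \cite{Nik} found the mean counting function of the limiting edge process up to $o(1)$, for each fixed $\beta$.

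Here we determine the order of both distances for the spherical ensembles. \emph{The estimates are two-sided, they include the edges of the spectrum, and their constants depend on neither $N$ nor $\beta$.}

\subsection{Definitions}

Let $\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$ for $\lambda\in\R^N$.

\begin{defn}[Spherical ensembles]
For $\beta,r>0$, the \textbf{spherical ensemble} $S_\beta(N,r)$ is the probability measure on $\{\lambda\in\R^N:|\lambda|=r\}$ with density proportional to $|\Delta(\lambda)|^\beta$. Its \textbf{empirical spectral density} $f(x,S_\beta(N,r))$ is the probability density of one coordinate of $\lambda$.
\end{defn}

For $\beta=1,2,4$ this is the eigenvalue law of a uniformly chosen real symmetric, complex Hermitian or quaternionic self-adjoint matrix of Frobenius norm $r$ \cite[Theorem 1.3]{KM}. As in \cite{KM}, the density $f$ is an average over the ensemble.

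\begin{defn}[Distances to the semicircle]
With $f=f(\cdot,S_\beta(N,\sqrt N))$, the \textbf{Kolmogorov distance} and the \textbf{$L^1$ distance} are
\be
\dK(N,\beta):=\sup_x\Big|\int_{-\infty}^x(f-\fW)\Big|,\qquad d_1(N,\beta):=\int_{\R}|f-\fW|.
\ee
\end{defn}

\subsection{Results}

We begin with the distribution function.

\begin{thm}\label{thm:kol}
There are absolute constants $c,C>0$ such that, for all $N\ge5$ and $\beta>0$,
\be
c\,\deK\ \le\ \dK(N,\beta)\ \le\ C\deK,\qquad \deK:=\min\Big\{1,\frac{1+2/\beta}{N}\Big\}.
\ee
\end{thm}

Our main result concerns the density itself.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $N\ge5$ and $\beta>0$,
\be
c\,\delta_1\ \le\ d_1(N,\beta)\ \le\ C\delta_1,\qquad
\delta_1:=\min\Big\{1,\frac1N\Big(\frac2\beta+\sum_{j=1}^Nj^{-2/\beta}\Big)\Big\}.
\ee
In particular, for fixed $\beta$ the exact order of $d_1(N,\beta)$ is $1/N$ if $\beta<2$, $(\log N)/N$ if $\beta=2$, and $N^{-2/\beta}$ if $\beta>2$.
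\end{thm}

Since $N^{-2/\beta}\le N^{-1}\sum_{j\le N}j^{-2/\beta}\le N^{-1/2}+N^{-1/\beta}$, we obtain the exact range of validity of the semicircle law.

\begin{cor}\label{cor}
Let $\beta_N>0$. The densities $f(x,S_{\beta_N}(N,\sqrt N))$ converge weakly to $\fW$ if and only if $N\beta_N\to\infty$. They converge to $\fW$ in $L^1$ (equivalently, by Scheff\'e's lemma, in measure) if and only if $N\beta_N\to\infty$ and $\beta_N/\log N\to0$.
\end{cor}

The first threshold is familiar for the Gaussian ensembles \cite{Tr}. The scale $\beta\approx\log N$ occurs in the work of Ameur, Marceca and Romero \cite{AMR} on the freezing of Gaussian eigenvalue configurations.

The proofs use the tridiagonal model of Dumitriu and Edelman \cite{DE} and the phase of Valk\'o and Vir\'ag \cite{VV}. The main step is a joint local limit theorem for this phase and the Frobenius norm, uniform in $\beta$ and in the spectral parameter. Fourier inversion in the squared norm was used for $\beta=2$ in \cite{GG}. We also use an exact differential equation in the spectral parameter. It comes from a standard loop equation, and is related to the systems in \cite{FR} and to the equations for Fourier modes of a phase in \cite{QV}. One constant in the lower bound is continued from the even values of $\beta$ treated in \cite{DF} by Carlson's theorem, a classical device for Selberg integrals \cite{Meh}.

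In \S\ref{sec:prelim} we set up the phase and prove the lemmas needed later. Theorem \ref{thm:kol} is proved in \S\ref{sec:kol} and Theorem \ref{thm:main} in \S\ref{sec:main}. In \S\ref{sec:last} we record a consequence for the Gaussian ensembles and explain the restriction $N\ge5$.

\section{Preliminary Lemmas}\label{sec:prelim}

Throughout, $\alpha:=2/\beta$ and $\bar\alpha:=\min(\alpha,1)$. Constants are absolute unless we say otherwise, except that they may depend on exponents such as $p$ and $q$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

Let $a_1,a_2,\dots,B_1,B_2,\dots$ be independent, with $a_j$ centered normal of variance $\alpha$ and $B_j/\alpha$ a gamma variable of shape $j/\alpha$. Thus $B_j$ has mean $j$ and variance $\alpha j$. Let $H_n$ be the symmetric tridiagonal matrix with diagonal $a_1,\dots,a_n$ and off-diagonal $\sqrt{B_1},\dots,\sqrt{B_{n-1}}$. By \cite{DE}, the eigenvalues $\lambda_j$ of $H_N$ have joint density proportional to $|\Delta(\lambda)|^\beta e^{-|\lambda|^2/2\alpha}$. The squared last coordinates $q_j$ of its unit eigenvectors are independent of the eigenvalues, and have the Dirichlet law with all parameters $1/\alpha$.

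Let $\rho$ be the (even) density of a uniformly chosen eigenvalue of $H_N$, and let $\rho_0(z)=N^{-1/2}\fW(z/\sqrt N)$. The variable $T_n:=\Tr H_n^2$ has a gamma law, with mean $n(n-1+\alpha)$ and variance $2\alpha n(n-1+\alpha)$. Put $R=\sqrt{T_N}/N$.

\begin{lem}\label{lem:radial}
Let $\Lambda$ be a uniformly chosen eigenvalue of $\sqrt{N/T_N}\,H_N$. Then $\Lambda$ has density $f(\cdot,S_\beta(N,\sqrt N))$ and is independent of $R$. If $W$ has density $\fW$ and is independent of $R$, then the laws of $(R,RW)$ and $(R,W/R)$ are within $C\deK$ of that of $(R,W)$ in total variation.
\end{lem}

\begin{proof}
The first claim follows from polar coordinates. The mean and variance of $T_N$ give
\be\label{eq:R}
\E|R-1|\ \le\ \E|R^2-1|\ \le\ C(1+\alpha)/N.
\ee
As $(x\fW(x))'$ is integrable, the laws of $s^{\pm1}W$ are within $C\min(1,|\log s|)\le C|s-1|$ of that of $W$.
\end{proof}

Let $w_n=w_n(z):=\det(z-H_n)/\det(z-H_{n-1})$. Then
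\be
w_1=z-a_1,\qquad w_{n+1}=z-a_{n+1}-\frac{B_n}{w_n},\qquad \frac1{w_N}=\sum_j\frac{q_j}{z-\lambda_j}.
\ee
For real $z$, the value of $a_N$ that makes $w_N$ vanish is $a^*=z-B_{N-1}/w_{N-1}$. Define a finite measure $\mu_z$ on $(0,\infty)$ by
\[
\int g\,d\mu_z\ =\ \E\big[(2\pi\alpha)^{-1/2}e^{-(a^*)^2/2\alpha}\,g\big(T_N-a_N^2+(a^*)^2\big)\big].
\]

\begin{lem}\label{lem:average}
For measurable $\Phi\ge0$ we have $\E\frac1N\sum_j\Phi(\lambda_j,T_N)=\iint\Phi(z,s)\,\mu_z(ds)\,dz$. In particular, $\rho(z)$ is the value at $0$ of the density of $w_N(z)$.
\end{lem}

\begin{proof}
The left side equals $\E\sum_jq_j\Phi(\lambda_j,T_N)$. Fix all entries except $a_N$, and let $a_N$ run over $\R$. Then $d\lambda_j/da_N=q_j$, and each $z$ outside the spectrum of $H_{N-1}$ is an eigenvalue exactly once, when $a_N=a^*$. Now change variables from $a_N$ to $z=\lambda_j$. The last claim holds for every $z$ because both sides are continuous.
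\end{proof}

For $0\le z<2\sqrt n$ define
\be
\kappa_n=n-\frac{z^2}4,\quad \theta_n=\arccos\frac z{2\sqrt n},\quad t_n=\kappa_n\sin\theta_n=n\sin^3\theta_n,\quad
\eta_n^2=\frac{1+\alpha}{\kappa_n},\quad \eps_n=\frac{1+\alpha}{t_n}.
\ee
We omit the index when it is clear. Note that $\rho_0(z)=\sqrt{\kappa_N}/\pi N$ and $t_N\asymp N\int_z^\infty\rho_0$. Our small parameter is $\eps=\eta^2/\sin\theta$. The \textbf{phase} $\varphi_n\in\R/2\pi\mathbb Z$ is given by
\be
y_n\ :=\ (w_n-z/2)/\sqrt{\kappa_n}\ =\ -\cot(\varphi_n/2).
\ee
We use $y$ and $\varphi$ as coordinates on the same circle. The point $w_n=0$ is $\varphi_n=2\theta_n$. Put $e_k=e^{ik\varphi}$ and
\be
X=\partial_y=(1-\cos\varphi)\partial_\varphi,\qquad Z=y\partial_y=-\sin\varphi\,\partial_\varphi.
\ee
For an operator $G$, define $G_{kl}$ by $Ge_k=\sum_lG_{kl}e_l$.

The map $w\mapsto z-n/w$ is the rotation $\varphi\mapsto\varphi-2\theta_n$. Hence, with $\xi_n=B_n/n-1$,
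\be\label{eq:step}
y_{n+1}=(1+Q_n)\frac{y_n\cos\theta_n-\sin\theta_n}{y_n\sin\theta_n+\cos\theta_n}+P_n,
\ee
where
\[
P_n=-\frac{a_{n+1}+\xi_nz/2}{\sqrt{\kappa_{n+1}}},\qquad 1+Q_n=(1+\xi_n)\sqrt{\frac{\kappa_n}{\kappa_{n+1}}}.
\]
If $\eps_n\le1$, then $\|P_n\|_q+\|Q_n\|_q=O(\eta_n)$, $\E P_n=0$ and $\E Q_n=-1/2\kappa_n+O(\kappa_n^{-2})$.

Equation \eqref{eq:step} describes how the phase depends on $n$. The next lemma describes how its law depends on $z$.

\begin{lem}\label{lem:flux}
Take $n=N$ and represent $\varphi=\varphi_N(z)$ in $[2\theta,2\theta+2\pi)$. For every smooth function $F$ on $\R$ and $0\le z<2\sqrt N$,
\be\label{eq:flux}
\frac d{dz}\E F(\varphi)=\E\big[2\sqrt\kappa\,F'(\varphi)+\D F(\varphi)\big]-N\big(F(2\theta+2\pi)-F(2\theta)\big)\rho(z),
\ee
where
\be
\D=-\frac{\alpha z}{2\kappa}X^2-\frac\alpha{\sqrt\kappa}XZ-\frac1{2\sqrt\kappa}X+\frac z{4\kappa}Z.
\ee
\end{lem}

\begin{proof}
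First let $\Im z>0$. For small $s$ put $g_j=(z-\lambda_j)^{-1}$, $h_j=(z+\alpha s-\lambda_j)^{-1}$, $h=\sum h_j$ and $\Pi=\prod_j(1+\alpha sg_j)^{-1/\alpha}$. The $B_Nq_j/\alpha$ are independent gamma variables of shape $1/\alpha$, so
\[
\chi(z,s):=\E e^{-sB_N/w_N}=\E\Pi.
\]
We have $\Pi_s=-h\Pi$, $\Pi_{ss}=(h^2+\alpha\sum h_j^2)\Pi$ and $\Pi_z=s\sum g_jh_j\Pi$. Integration by parts against the eigenvalue density gives
\begin{align*}
0&=\sum_j\E\Big[\alpha\,\partial_{\lambda_j}(h_j\Pi)+\Big(\sum_{i\ne j}\frac2{\lambda_j-\lambda_i}-\lambda_j\Big)h_j\Pi\Big]\\
&=\E\Big[\Big(h^2+\alpha\sum h_j^2-\sum g_jh_j-(z+\alpha s)h+N\Big)\Pi\Big].
\end{align*}
That is, $\chi_z=s(\chi_{ss}+(z+\alpha s)\chi_s+N\chi)$. Compare powers of $s$, using $\E B_N^k=\prod_{0\le j<k}(N+\alpha j)$. The functions $M_k=\E w_N^{-k}$ satisfy
\be\label{eq:hier}
M_k'=k\big(zM_k-M_{k-1}-(N+\alpha k)M_{k+1}\big).
\ee
Equivalently, for polynomials $g$ in $1/w$,
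\be\label{eq:L}
\frac d{dz}\E g(w_N)=\E(\mathcal L g)(w_N),\qquad \mathcal L=(w^2-zw+N)\partial_w-\alpha\,\partial_ww\partial_w.
\ee
The operator $\mathcal L$ has polynomial coefficients in both coordinates $w$ and $1/w$.

If $\Im z\ge\delta$, then $1/w_N$ lies in the closed disc with diameter $[0,-i/\delta]$. For $k\ge0$, the function $g=((w-i)/(w+i))^k$ is holomorphic in $1/w$ near this disc, so \eqref{eq:L} holds for it by Taylor expansion. Both $g$ and $\mathcal Lg$ are bounded on the closed upper half-plane, so the integrated form of \eqref{eq:L} persists for real $z$. Conjugation then gives $k<0$. By approximation in $C^2$, \eqref{eq:L} holds for real $z$ and every smooth $g$ on $\R\cup\{\infty\}$.

Next let $g$ be smooth up to $w=0$ from each side, and mollify it on $[-\delta,\delta]$. On that interval $(wg')'$ is $O(1/\delta)$ and has integral $O(\delta)$. The density of $w_N$ is a Gaussian convolution, hence Lipschitz, so this part contributes nothing as $\delta\to0$. The first-order part of $\mathcal L$ contributes $N(g(0+)-g(0-))\rho(z)$, by Lemma \ref{lem:average}.

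Finally take $g=F(\varphi)$, which also depends explicitly on $z$. We have $(w^2-zw+N)\partial_w=2\sqrt\kappa\,\partial_\varphi$ and $\partial_ww\partial_w=(z/2\kappa)X^2+\kappa^{-1/2}XZ$. At fixed $w$ we have $\partial_zy=-1/2\sqrt\kappa+zy/4\kappa$. This gives \eqref{eq:flux}.
\end{proof}

When using Lemma \ref{lem:flux} we need some elementary facts about the case $n=N$. The coefficients of $\D/\sqrt\kappa$ are $O(\eps)$, and each $z$-derivative multiplies this bound by $O(\sqrt\kappa/t)$. Also $|\theta'|\le\sqrt\kappa/t$. Since $t\asymp N\theta^3$ and $\sqrt\kappa\,|dz|=2N\sin^2\theta\,|d\theta|$,
\be\label{eq:int}
\int_0^zt^{-1-s}\sqrt\kappa\,dz\ \le\ Ct(z)^{-s}\qquad(1/4\le s\le2).
\ee

To follow the norm together with the phase, we define for $\tau\in\R$ and $k\in\mathbb Z$
\be
A_k(n)=\E\,e^{ik\varphi_n+i\tau(T_n-\E T_n)},\qquad \sigma_n=|\tau|\sqrt\alpha\,n,\qquad K=1+|k|+\sigma_n.
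\ee
We say that a quantity is $O^*(\Xi)$ if, for every $p$, there is an absolute constant $L_p$ such that its modulus is at most $(L_p/\bar\alpha)^{L_p}K^{-p}\,\Xi$ whenever $\eps_n\le1/L_p$.

\begin{lem}\label{lem:decay}
{\rm(a)} For every $p$ there is $C_p$ such that $|A_k(n)|\le C_p(1+\sigma_n)^{-p}$ whenever $\eps_n\le1/C_p$.

{\rm(b)} $A_k(n)=O^*(1)$.
\end{lem}

\begin{proof}
Let $V$ be a vector field in the matrix entries, and define $J$ by $\E[Vg]=\E[Jg]$ for all test functions $g$. If $VF>0$, then
\be\label{eq:ibp}
\E[e^{isF}g]=\frac1{is}\E\Big[e^{isF}(J-V)\frac g{VF}\Big].
\ee
To apply this $p$ times we need $L^q$ bounds, for some $q=q(p)$, on $1/VF$ and on finitely many of $V^{i+1}F$, $V^iJ$ and $V^ig$, $i\ge0$. These bounds also justify \eqref{eq:ibp} by truncation. We take $\eps_n$ small in terms of $q$, so that $n/(1+\alpha)$ is large.

(a) For even $j\in[n/2,n-1]$ let
\[
V_j=(a_j-z)\partial_{a_j}+B_{j-1}\partial_{B_{j-1}}+B_j\partial_{B_j},\qquad s_j=V_jT_n=2a_j(a_j-z)+2B_{j-1}+2B_j.
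\]
The flow of $V_j$ multiplies $w_j$ and $B_j$ by the same factor, so $V_j\varphi_n=0$. Distinct even $j$ involve disjoint sets of entries. The function $J$ attached to $V_j$ is $J_j=(s_j-\E s_j)/2\alpha$, and $\|J_j\|_q=O(\sqrt{n/\alpha})$. Take
\[
V=\frac{\sqrt\alpha}{n^2}\sum s_jV_j,\quad F=\frac{T_n}{\sqrt\alpha\,n},\quad\text{so that}\quad VF=\frac1n\sum\Big(\frac{s_j}n\Big)^2,\quad J=\frac{\sqrt\alpha}{n^2}\sum(s_jJ_j-V_js_j).
\]
The summands of $J$ are independent and centered, with $L^q$ norms $O(n^{3/2}/\sqrt\alpha)$. Hence $\|J\|_q=O(1)$. Each $V_j^is_j/n$ is a fixed polynomial in $a_j/\sqrt n$, $z/\sqrt n$, $B_{j-1}/n$ and $B_j/n$. It follows that $\|V^iF\|_q+\|V^iJ\|_q=O((\sqrt\alpha/n)^{i-1})=O(1)$ for $i\ge1$.

The Carbery--Wright inequality \cite{CW} states that a nonzero quadratic polynomial $s$ in a random vector with log-concave density satisfies $\PP(|s|\le\delta\,\E|s|)\le C\sqrt\delta$. It applies to $s_j$, since the gamma shapes are at least $1$. As $\E s_j\ge n$, we get $\E|s_j/n|^{-1/4}\le C$. There are at least $n/5$ independent terms in $VF$, so the inequality of arithmetic and geometric means gives $\|1/VF\|_q=O(1)$. Now iterate \eqref{eq:ibp} with $g=e^{ik\varphi_n}$ and $|s|=\sigma_n$.

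(b) Let $\ell=\lfloor1/2\eta_n^2\rfloor$ and condition on $H_{n-\ell}$. For $n-\ell\le j\le n$ we have $\kappa_j\asymp\kappa_n$ and $\theta_j\asymp\theta:=\theta_n$, and $\ell\theta\ge1/4\eps_n$ is large. Write $y_j=u_j/x_j$, where $v_j=(u_j,x_j)^\top$ satisfies $|v_{n-\ell}|=1$ and
\be\label{eq:matrix}
v_{j+1}=\begin{pmatrix}1+Q_j&P_j\\0&1\end{pmatrix}\begin{pmatrix}\cos\theta_j&-\sin\theta_j\\ \sin\theta_j&\cos\theta_j\end{pmatrix}v_j.
\ee
Let $\mathbf M_{ij}$ be the product of these matrices taking $v_i$ to $v_j$. The triangular factors and their inverses differ from the identity by $O(\eta)$ in $L^q$ and by $O(\eta^2)$ in mean. Conjugate away the rotations and apply the inequalities of Burkholder and Gronwall. As $\ell\eta^2\le1$, we obtain
\be\label{eq:transfer}
\|\mathbf M_{ij}^{\pm1}\|_q=O(1),\qquad\|\mathbf M_{ij}-I\|_q=O\big((j-i)\theta+\eta\sqrt{j-i}\big).
\ee

Take $V=-(\sqrt{\kappa_n}/\ell)\sum\partial_{a_j}$, summed over $n-\ell<j\le n$. Each $VP_{j-1}$ is a positive constant of order $1/\ell$. By \eqref{eq:transfer}, $V^iv_n$ and $1/|v_n|$ are bounded in $L^q$, and hence so is $V^i\varphi_n$ for $i\ge1$. Moreover
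\[
V\varphi_n=\frac2{|v_n|^2}\sum_j(VP_{j-1})\,x_j^2\det\mathbf M_{jn}.
\]
By Cauchy--Schwarz, to bound $1/V\varphi_n$ it suffices to bound the negative moments of $\bar x=\ell^{-1}\sum_j|x_j|$.

Let $0<h\le1$ and $m=\lceil h/\theta\rceil\le\ell/2$. By \eqref{eq:matrix}, $x_{j+1}-x_j=u_j\sin\theta_j-(1-\cos\theta_j)x_j$. Summing over $i\le j<i+m$ gives
\[
|u_i|\le\frac Ch\big(|x_i|+|x_{i+m}|\big)+\frac Cm\sum_{i\le j<i+m}\big(|x_j|+|v_j-v_i|\big).
\]
Let $\bar v$ be the average of $|v_i|$ over $n-\ell<i\le n-\ell/2$. Averaging the last display, and using \eqref{eq:transfer} and $\eta^2\le\theta$, we find $\bar v\le C\bar x/h+\Xi_h$ with $\|\Xi_h\|_q=O(\sqrt h)$. Also $\|1/\bar v\|_q=O(1)$. The choice $h=\sqrt\delta$ gives
\[
\PP(\bar x\le\delta)\le\PP(\Xi_h\ge\delta^{1/8})+\PP(\bar v\le C\delta^{1/8})=O(\delta^{q/8}).
\]
Since $q$ is arbitrary, this gives the required negative moments.

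Finally, $J=VT_n/2\alpha$, $\|VT_n\|_q+|V^2T_n|=O(1+\alpha)$ and $V^3T_n=0$. Iterating \eqref{eq:ibp} with $F=\varphi_n$ and $g=e^{i\tau T_n}$ yields $|A_k(n)|\le C_p\big((1+\sigma_n)/\bar\alpha|k|\big)^p$. Use this when $\sigma_n<|k|^{1/2}$, and use (a) otherwise.
\end{proof}

\section{Proof of Theorem \ref{thm:kol}}\label{sec:kol}

\begin{proof}[Proof of the upper bound]
We may assume that $(1+\alpha)/N$ is small. We first treat $\rho$. Take $\tau=0$, $n=N$, and $F(\varphi)=\varphi$ in Lemma \ref{lem:flux}. Then $\D F$ is a trigonometric polynomial of degree two with mean $-(1+\alpha)/2\sqrt\kappa$, so
\[
2\pi N(\rho-\rho_0)=-(\E\varphi)'-\frac{1+\alpha}{2\sqrt\kappa}+\sum_{0<|k|\le2}g_k\sqrt\kappa\,A_k,
\]
with $g_k=O(\eps)$ and $g_k'=O(\eps^2\sqrt\kappa)$. Integrate over $[0,z]$, where $\eps(z)\le1$. The first two terms contribute $O(1+\alpha)$. Taking $F=e_k$ in Lemma \ref{lem:flux} gives $\sqrt\kappa A_k=A_k'/2ik+O(\eps\sqrt\kappa)$. By an integration by parts and \eqref{eq:int}, the remaining terms contribute $O(1+\int_0^z\eps^2\sqrt\kappa)=O(1+\alpha)$.

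The region $\eps>1$ has $\rho_0$-mass $O(\deK)$. Symmetry and monotonicity therefore give
\be\label{eq:gaussK}
\sup_x|\PP(R\Lambda\le x)-\PP(W\le x)|\le C\deK.
\ee

We remove $R$ by the usual smoothing argument. Let $D(s)=\PP(|\Lambda|\le e^s)-\PP(|W|\le e^s)$, so that $\max|D|=2\dK$. By \eqref{eq:gaussK} and Lemma \ref{lem:radial}, $|\E D(s-\log R)|\le C\deK$ for all $s$. By \eqref{eq:R} there is $h=O(\deK)$ with $\PP(|\log R|\le h)\ge3/4$.

Suppose that $D(s_0)=2\dK$. As $D$ is an increasing function minus a Lipschitz function, $D\ge2\dK-Ch$ on $[s_0,s_0+2h]$. Thus $\E D(s_0+h-\log R)\ge\dK-Ch$, and so $\dK=O(\deK)$. If $D(s_0)=-2\dK$, use $[s_0-2h,s_0]$ instead.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $N_0$ be a large absolute constant. There are three cases.

Suppose first that $N\ge N_0$ and $|\alpha-1|\ge1/10$. Put $M=N-1+\alpha$. Expanding \eqref{eq:hier} at infinity (or see \cite{WF}) gives $\E\Tr H_N^4=N((2M+\alpha-1)M+\alpha)$. Since $\E T_N^2=NM(NM+2\alpha)$,
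\be
\E\Lambda^4-\E W^4=\frac{(\alpha-1)NM+\alpha(N-4M)}{M(NM+2\alpha)}.
\ee
As $\alpha\le11|\alpha-1|$ and $\alpha\le M$, the modulus of this is at least $|\alpha-1|(N-44)/((N+2)M)\ge c\deK$.

To use this we need a tail bound. Write $H_N=H^0+H^1$, where $H^0$ has zero diagonal and off-diagonal entries $\sqrt j$. Then $H^0$ has operator norm at most $2\sqrt N$, and the entries of $H^1$ have $L^8$ norms $O(\sqrt\alpha)$. Lidskii's inequality gives
\[
\E\sum_j(|\lambda_j|-2\sqrt N)_+^8\le\E\Tr(H^1)^8\le CN\alpha^4.
\]
Since $\E\sqrt{T_N/N}\ge\frac12\sqrt{N+\alpha}$, Jensen's inequality in $T_N$ yields $\E(|\Lambda|/2-2)_+^8\le C\alpha^4/(N+\alpha)^4\le C\deK$. Truncating $x^4$ at $L^4$, for $L\ge8$, we obtain
\[
c\deK\le2L^4\dK+CL^{-4}\deK.
\]
A large constant $L$ gives the claim.

Suppose next that $N\ge N_0$ and $|\alpha-1|<1/10$. Let $\ell=\lfloor N^{1/3}\rfloor$. Let $v$ be the unit vector whose last $\ell$ coordinates are proportional to $\sin(\pi j/(\ell+1))$, $1\le j\le\ell$, and whose other coordinates vanish. The off-diagonal part of $\langle v,H_Nv\rangle$ has mean $2\sqrt N-O(N^{-1/6})$ and standard deviation $O(N^{-1/6})$. The diagonal part is an independent centered normal with standard deviation at least $cN^{-1/6}$. Hence $\PP(\max\lambda_j\ge2\sqrt N+N^{-1/6})\ge c$. By \eqref{eq:R}, $\PP(R>1+N^{-2/3}/4)=O(N^{-1/3})$. Therefore $\dK\ge\PP(\Lambda>2)\ge c/N$.

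Finally fix $N$ with $5\le N<N_0$. The law of $\Lambda$ extends to a weakly continuous function of $\beta\in[0,\infty]$. For finite $\beta$ it charges $(2,\sqrt N]$. For $\beta=\infty$ it is atomic, because $H_N\to H^0$. So it is never semicircular, and $\inf_\beta\dK(N,\beta)>0$ by compactness.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We first show that the phase becomes uniform and independent of the norm, which gives the upper bound. We then show that its first Fourier mode does not decay any faster, which gives the lower bound.

Put $r_k=e^{-2ik\theta_n}$ and $\hat\mu_z(\tau)=\int e^{i\tau(s-\E T_N)}\mu_z(ds)$. The latter is the density at $w=0$ of the complex measure $\E[e^{i\tau(T_N-\E T_N)};\,w_N\in dw]$. At that point $\varphi=2\theta$ and $d\varphi/dw=2\pi\rho_0(z)$. For small $\eps_N$, Lemma \ref{lem:decay} therefore justifies the expansion
\be\label{eq:series}
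\hat\mu_z(\tau)=\rho_0(z)\sum_{k\in\mathbb Z}r_kA_k(N).
\ee

\begin{lem}\label{lem:rec}
Let $Y=\cos\theta\,X-\sin\theta\,Z=(\cos\theta-\cos(\varphi+\theta))\partial_\varphi$ and
\be\label{eq:G}
G=\frac\alpha{2\kappa}\big(X^2+Y^2+\sin\theta\,Y\big)-\frac Z{2\kappa}-\frac{2i\alpha\tau}{\sin\theta}Y-\tau^2(2\alpha n+\alpha^2).
\ee
Then $G_{kl}=O(K^2\eta^2)$ when $\eps_n\le1$, and
\be\label{eq:rec}
A_k(n+1)=r_kA_k(n)+\sum_{|l-k|\le2}G_{kl}r_lA_l(n)+O^*(\eta^4).
\ee
\end{lem}

\begin{proof}
The bound on $G_{kl}$ follows from $\alpha|\tau|/\sin\theta\le\sigma_n\eta^2\sin\theta$ and $\tau^2\alpha n\le\sigma_n^2\eta^2$. If $K>\eta^{-1/2}$, every term of \eqref{eq:rec} is $O^*(\eta^4)$ by Lemma \ref{lem:decay}. So let $K\le\eta^{-1/2}$.

Put $U=\tau(a_{n+1}^2-\alpha+2n\xi_n)$, so that $\|U\|_q=O(\sigma_n\eta)$. By \eqref{eq:step}, one step consists of the rotation and the operator
\be\label{eq:S}
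\mathcal S_ng(y)=\E\big[e^{iU}g(y+P_n+Q_ny)\big].
\ee
Expand $\mathcal S_ne_k$ in powers of $P,Q,U$. The affine group acts smoothly on the circle and $|e_k|=1$, so the remainder of order $j$ is $O((K\eta)^j)$ uniformly in $y$. For large $j$ this is $O(K^{-p}\eta^4)$.

The operators $y^i\partial_y^j$ with $i\le j$ are polynomials of degree $j$ in $X$ and $Z$. Hence the terms of degree $j$ form a trigonometric polynomial, with frequencies within $j$ of $k$ and coefficients $O((K\eta)^j)$.

For $j=3$ the coefficients are in fact $O(K^3\eta^4)$. Indeed, up to $O(K\eta^2)$ in $L^q$, each of $KP$, $KQ$, $U$ is a combination of $a_{n+1}/\sqrt\alpha$ and $\xi_n\sqrt{n/\alpha}$ with coefficients $O(K\eta)$. These two variables are independent and centered, with third moments $0$ and $2\sqrt{\alpha/n}\le2\eta$.

Up to coefficients $O(K^2\eta^4)$, the terms of degrees one and two are given by the operator
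\[
\frac\alpha{2\kappa}\big(1+(\cos\theta-y\sin\theta)^2\big)\partial_y^2-\frac y{2\kappa}\partial_y+2i\alpha\tau(y-\cot\theta)\partial_y-\tau^2(2\alpha n+\alpha^2),
\]
which is $G$. By Lemma \ref{lem:decay}(b), the discarded trigonometric polynomials contribute $O^*(\eta^4)$.
\end{proof}

The next lemma is the local limit theorem.

\begin{lem}\label{lem:local}
{\rm(a)} We have $A_{\pm1}(n)=O^*(\eps_n^{\min(\alpha,1/2)})$, and $A_k(n)=O^*(\eps_n^{\min(2\alpha,1/2)})$ for $|k|\ge2$.

{\rm(b)} Let $\nu=\min(\alpha,5/4)$. There are absolute constants $c,C>0$ such that, if $0<z<2\sqrt N$ and $\eps_N^\nu\le c$, then for all $\tau$
\be\label{eq:local}
|\hat\mu_z(\tau)-\rho_0(z)A_0(N)|\le\frac{C\rho_0(z)}{(1+\sigma_N)^2}\Big(\eps_N^\nu+\frac{\eta_N^2}{(\cos\theta_N)^{3/4}}\Big).
\ee
\end{lem}

\begin{proof}
We consider only indices with $\eps\le1$.

\emph{Step 1: damping.} From \eqref{eq:G},
\[
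-\Re G_{kk}=\frac{\alpha k^2(2+\cos^2\theta)}{2\kappa}-2\alpha\tau k\cot\theta+2\alpha n\tau^2+\alpha^2\tau^2.
\]
The derivative of $\log t_n$ in $n$ is the decreasing function $(2+\cos^2\theta_n)/2\kappa_n$, so
\be\label{eq:logt}
\frac1{2\kappa_n}\le\log\frac{\eps_n}{\eps_{n+1}}\le\frac{2+\cos^2\theta_n}{2\kappa_n}.
\ee
Put $\omega_k=\alpha$ if $|k|=1$ and $\alpha\le4$, and $\omega_k=\alpha k^2/2$ otherwise. We claim that for $m\le n$
\be\label{eq:damp}
\prod_{j=m}^{n-1}\big|e^{G_{kk}(j)}\big|\le C(\eps_n/\eps_m)^{\omega_k}e^{-(\sigma_n^2-\sigma_m^2)/8}.
\ee

Indeed, $2|\tau k|\cot\theta\le\frac32n\tau^2+\frac23k^2\cos^2\theta/\kappa$, so $-\Re G_{kk}\ge5\alpha k^2/6\kappa+\alpha n\tau^2/2$. This proves \eqref{eq:damp} with exponent $\alpha k^2/2$. For $|k|=1$ and $\alpha\le4$ we sum the cross term first. We have $\sum_{j=m}^{n-1}\cot\theta_j\le z\sqrt{n-m}\le2(\sum j)^{1/2}$, whence $2\alpha|\tau|\sum\cot\theta_j\le\alpha\tau^2\sum j+16$. With \eqref{eq:logt}, this proves \eqref{eq:damp} with exponent $\alpha$.

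The Gaussian factor in \eqref{eq:damp} converts the weight $(1+|k|+\sigma_m)^{-p}$ into $C_p(1+|k|+\sigma_n)^{-p}$, so $O^*$ bounds can be carried from time $m$ to time $n$. To add them we use
\be\label{eq:sum}
\sum_{m=n_0}^{n-1}\eta_m^2\,\eps_m^{s+1/4}(\eps_n/\eps_{m+1})^\omega\le C\eps_{n_0}^{1/4}\eps_n^s
\qquad\Big(\frac\alpha2\le\omega\le2\alpha,\ \ 0\le s\le\min\big(\omega,\tfrac54\big)\Big).
\ee
By \eqref{eq:logt}, the left side is at most $C(1+\alpha)\eps_n^s\int_{\eps_n}^{\eps_{n_0}}x^{1/4}(\eps_n/x)^{\omega-s}\,dx/x$. If $\alpha\le8$, bound $\eps_n/x$ by $1$. If $\alpha>8$, bound $x^{1/4}$ by $\eps_{n_0}^{1/4}$ and use $\omega-s\ge\alpha/4$. This proves \eqref{eq:sum}.

\emph{Step 2: decoupling the modes.} Set $C_{kl}=G_{kl}/(r_{k-l}-1)$ for $|l-k|\in\{1,2\}$, and $C_{kl}=0$ otherwise. The denominators have moduli $2\sin\theta$ and $4\sin\theta\cos\theta$. The entry $G_{k,k\pm2}$ comes only from $X^2+Y^2$ and contains the factor $1+e^{\pm2i\theta}$, which cancels $\cos\theta$. (At $z=0$ we define $C_{k,k\pm2}$ by continuity.) Hence $C_{kl}=O(K^2\eps)$.

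Since $0\le d\theta_n/dn\le\sin\theta_n/2\kappa_n$, each of the first two differences in $n$ improves the bounds on $G_{kl}$ and $C_{kl}$ by a factor $O(1/\kappa)$.

Let $\tilde A_k=A_k+\sum_lC_{kl}A_l$. As $(G_{kl}+C_{kl})r_l=r_kC_{kl}$ for $l\neq k$, Lemma \ref{lem:rec} gives
\be\label{eq:first}
\tilde A_k(n+1)=r_ke^{G_{kk}}\tilde A_k(n)+\sum_{|j-k|\le4}E_{kj}A_j(n)+O^*(\eta^4),
\ee
where
\[
E_{kj}=\big(C_{kj}(n+1)-C_{kj}(n)\big)r_j+\sum_lC_{kl}(n+1)G_{lj}r_j-r_kG_{kk}C_{kj}=O(K^4\eta^2\eps).
\]
The last two terms in \eqref{eq:first} are $O^*(\eta^2\eps)$.

Given $p$, iterate \eqref{eq:first} from the first $n_0$ with $\eps_{n_0}\le1/L_p$. Since $t_n$ grows by at most $1$ per step, $\eps_{n_0}\ge1/2L_p$. Apply \eqref{eq:damp} and \eqref{eq:sum} with $\omega=\min(\omega_k,2\alpha)$ and $s=\min(\omega,1/2)$. As $\tilde A_k-A_k=O^*(\eps)$, this proves (a).

\emph{Step 3: removing the zero mode.} For $k\ne0$ let $\hat A_k=\tilde A_k+F_kA_0$, with $F_k=-E_{k0}/2ik\theta$. Then $F_k=0$ for $|k|>4$. Also $F_k=O(K^4\eps^2)$, its increments in $n$ are $O(K^4\eps^2\eta^2)$, and
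\[
E_{k0}+(1-r_k)F_k=O(\theta|E_{k0}|)=O(K^4\eta^4).
\]
We have $A_0(n+1)-A_0(n)=O^*(\eta^2)$. Using (a) for the nonzero modes, and $1+\min(\alpha,1/2)\ge\nu+1/4$, we obtain
\begin{align}
\hat A_k(n+1)&=r_ke^{G_{kk}}\hat A_k(n)+O^*(\eta^2\eps^{\nu+1/4}+\eta^4),\label{eq:second}\\
A_k&=\hat A_k-C_{k0}A_0+O^*(\eps^{\nu+1/4}).\label{eq:back}
\end{align}

Choose an absolute $L$ that serves as $L_4$ in these two estimates and in $\hat A_k-A_k=O^*(\eps)$, and as $C_3$ in Lemma \ref{lem:decay}(a). Put $L_*=(L/\bar\alpha)^L$, and let $n_0$ be the first index with $\eps_{n_0}\le L_*^{-4}$. Although $L_*$ is unbounded as $\alpha\to0$, the power $L_*^\nu$ is bounded. Thus
\[
\varrho:=(\eps_N/\eps_{n_0})^\nu\le C\eps_N^\nu\le1/2
\]
if $c$ is small; in particular $N>n_0$.

Iterate \eqref{eq:second} from $n_0$ to $N$ and sum over $k\ne0$. By Lemma \ref{lem:decay}(a), $|\hat A_k(n_0)|\le C(1+\sigma_{n_0})^{-2}$. Moreover $\sum_{k\ne0}(\eps_N/\eps_{n_0})^{\omega_k}\le2\varrho+2\sum_{k\ge2}\varrho^{k^2/2}\le C\varrho$. In the error terms we use $\omega_k\ge\omega_1$, \eqref{eq:sum} and $L_*\eps_{n_0}^{1/4}\le1$. The result is
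\be\label{eq:hat}
\sum_{k\ne0}|\hat A_k(N)|\le\frac{C(\eps_N^\nu+\Sigma)}{(1+\sigma_N)^2},\qquad \Sigma=L_*\sum_{m=n_0}^{N-1}\eta_m^4(t_{m+1}/t_N)^{\omega_1}.
\ee

If $\alpha\le3/4$, then $\eta^4\le\eta^2\eps^{\nu+1/4}$, so $\Sigma\le C\eps_N^\nu$ by \eqref{eq:sum}. If $\alpha>3/4$, then $L_*$ is bounded. For $3/4<\alpha\le4$ we use $\omega_1\ge3/4$ and $t_m/t_N\le(\kappa_m/\kappa_N)^{3/2}/\cos\theta_N$, which give $\Sigma\le C\eta_N^2(\cos\theta_N)^{-3/4}$. For $\alpha>4$ we use $\omega_1=\alpha/2$ and $t_m/t_N\le\kappa_m/\kappa_N$, which give $\Sigma\le C\eta_N^2$.

\emph{Step 4: a cancellation near the edge.} Insert \eqref{eq:back} and \eqref{eq:hat} into \eqref{eq:series}. The error in \eqref{eq:back} is acceptable because $L_*\eps_N^{1/4}\le1$. As $|A_0(N)|\le C(1+\sigma_N)^{-3}$, it remains to prove
\be\label{eq:cancel}
\sum_{k\ne0}r_kC_{k0}=O\big((1+\sigma_N)\eta_N^2\big).
\ee
Each term is $O((1+\sigma_N)\eps_N)$, which suffices when $\theta\ge\pi/4$. For $\theta<\pi/4$ and $k=1,2$, write
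\[
r_kC_{k0}+r_{-k}C_{-k,0}=G_{k0}+\frac{G_{k0}-G_{-k,0}}{r_k-1}.
\]
These entries of $G$ agree with those of $(\alpha X^2-Z/2)/\kappa$ up to $O((1+\sigma_N)\eta^2\theta)$. The latter operator commutes with $\varphi\mapsto-\varphi$, so it does not contribute to $G_{k0}-G_{-k,0}$. This proves \eqref{eq:cancel}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
We may assume that $\delta_1$ is small, so $\alpha\le N$. Let $I$ be the set of $s>0$ within two standard deviations of $\E T_N$. Then $\PP(T_N\in I)\ge3/4$ and $|I|\le C\sqrt\alpha N$.

Call $z>0$ good if Lemma \ref{lem:local}(b) applies to it. For good $z$, Fourier inversion in $\tau$ shows that the signed measure $\mu_z-\rho_0(z)\PP(T_N\in\cdot)$ has total variation on $I$ at most
\[
C\rho_0(z)\big(\eps^\nu+\eta^2(\cos\theta)^{-3/4}\big).
\]
Since $\rho_0(z)|dz|=\frac2\pi\sin^2\theta\,|d\theta|$, we have
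\[
\int_0^{2\sqrt N}\rho_0\min(1,\eps^\nu)\,dz\le\frac CN\int_0^N\min\Big(1,\frac{1+\alpha}t\Big)^\nu dt\le C\delta_1
\]
and
\[
\int_0^{2\sqrt N}\frac{\rho_0\,\eta^2}{(\cos\theta)^{3/4}}\,dz=\frac{2(1+\alpha)}{\pi N}\int_0^{\pi/2}\frac{d\theta}{(\cos\theta)^{3/4}}\le C\delta_1.
\]
The first bound also shows that the positive $z$ which are not good have $\rho_0$-mass $O(\delta_1)$. Negative $z$ are covered by symmetry.

Let $\Omega\subset\R$ be a Borel set. We apply Lemmas \ref{lem:radial} and \ref{lem:average}, and use $\mu_z\ge0$ to discard those $z$ for which $|z|$ is not good:
\begin{align*}
\PP(T_N\in I)\,\PP(\Lambda\in\Omega)&=\int_\R\int_I1_\Omega\big(z\sqrt{N/s}\big)\,\mu_z(ds)\,dz\\
&\ge\PP(T_N\in I,\ W/R\in\Omega)-C\delta_1\\
&\ge\PP(T_N\in I)\,\PP(W\in\Omega)-C\delta_1.
\end{align*}
Taking $\Omega=\{\fW>f\}$ gives $d_1\le C\delta_1$.
\end{proof}

From now on $\tau=0$. For the lower bound we compute the first mode at the center of the spectrum, and then move it toward the edge with Lemma \ref{lem:flux}.

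\begin{lem}\label{lem:center}
Let $z=0$ and $\gamma(\alpha)=8^{-\alpha}\Gamma(1+\alpha)$. Uniformly for $0<\alpha\le11/10$,
\be\label{eq:center}
A_1(n)+\frac1{8n}=(-1)^nn^{-\alpha}\big(\gamma(\alpha)+O(n^{-1/4})\big).
\ee
\end{lem}

\begin{proof}
We allow complex $\beta$ with $\Re\beta\ge8/5$, so that $\Re\alpha>0$ and $|\alpha|\le5/4$. The densities of $a_j$ and $B_j$ continue to complex densities of integral one, and $A_k(n)$ is holomorphic in $\beta$. By Stirling's formula, the modulus of the density of $(a_{n+1},B_n)$ is at most $C|\beta|$ times the probability density with parameter $\Re\beta$.

In this proof, constants in $O(\cdot)$ may depend on the mode index and may grow polynomially in $|\beta|$. For real $\beta$ they do not depend on $\beta$, because the measures are then probability measures and the first step below is not needed.

\emph{A polynomial bound.} For a continuous function $g=\sum\hat g_ke_k$ put $\|g\|^2=\sum|k||\hat g_k|^2$. This is a constant multiple of $\iint|g(y)-g(y')|^2(y-y')^{-2}dy\,dy'$, so rotations and affine maps of $y$ act unitarily on such functions modulo constants. At $z=0$, the operator $\mathcal S_n$ of \eqref{eq:S} is an average of translations composed with an average of dilations. By the spectral theorem, its norm is at most the product of $\sup_s|e^{-\alpha s^2/2}|=1$ and
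\[
\sup_{s\in\R}|\E(1+\xi_n)^{is}|=\sup_{s\in\R}\Big|\frac{\Gamma(u+is)}{u^{is}\Gamma(u)}\Big|,\qquad u=n\beta/2.
\]
For $\Re u\ge4/5$, Stirling's formula shows that $\log\Gamma(u)$ differs from $(u-\frac12)(\log(u-\frac12)-1)+\frac12\log2\pi$ by at most $C/\Re u$. So, to within $C/n$, the logarithm of the last modulus is
\[
\int_0^s\big(\arg u-\arg(u-\tfrac12+is')\big)\,ds'.
\]
The integrand is decreasing, vanishes at $s'=-\Im u/2\Re u$, and has modulus at most $C/|u|$ at $s'=0$. Hence the integral is at most $C/\Re u$, and $\|\mathcal S_n\|\le e^{C/n}$.

Let $D_n=\sup_{\|g\|\le1}|\E g(\varphi_n)-\hat g_0|$. The density of $\varphi_1$ is bounded by $C|\beta|$, so $D_1\le C|\beta|$. By Cauchy--Schwarz against the Poisson kernel, composing $g$ with $y\mapsto(1+Q)y+P$ changes $\hat g_0$ by at most $C\|g\|(2+|P|+|Q|)(1+Q)^{-1/2}$. The last two factors have bounded mean when $\beta$ is real, as the gamma shape is at least $4/5$. Therefore $D_{n+1}\le e^{C/n}D_n+C|\beta|$, and $D_n\le C|\beta|n^C$.

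\emph{Existence of the limit.} At $z=0$ we have $r_k=(-1)^k$ and $2nG=\alpha(X^2+Z^2-Z)-Z$. Direct calculation gives
\[
G_{kk}=-\alpha k^2/n,\qquad G_{k,k\pm2}=0,\qquad G_{10}=-1/4n.
\]
Expand $\mathcal S_ne_k$ as in Lemma \ref{lem:rec}. The Taylor remainder can be made $O(n^{-j})$, for any $j$, both uniformly and in $\|\cdot\|$. By the bound on $D_n$, a fixed $j$ makes its contribution $O(n^{-3})$. The moments of $P$ and $Q$ have expansions in integer powers of $1/n$. Hence $A_k^\circ:=A_k-\frac12\sum_{l=k\pm1}G_{kl}A_l$ satisfies
\be\label{eq:zero}
A_k^\circ(n+1)=(-1)^k(1+1/n)^{-\alpha k^2}A_k^\circ(n)+\frac1{n^2}\sum_l\big(g_{kl}+O(1/n)\big)A_l(n)+O(n^{-3}).
\ee
Here the sum is finite and the $g_{kl}$ are polynomials in $\alpha$.

If every $A_l$ is $O(n^s)$, then \eqref{eq:zero} shows that every $A_k$ is $O(n^{\max(s-1/2,0)})$. Starting from the polynomial bound, finitely many repetitions give $A_k=O(1)$. Iterating \eqref{eq:zero} once more gives $A_k=O(n^{-d})$ for $k\ne0$, where $d=\min(\Re\alpha,1/2)$.

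It follows that $b(n)=A_1^\circ(n)-g_{10}/2n^2$ satisfies
\[
b(n+1)=-(1+1/n)^{-\alpha}b(n)+O(n^{-2-d}),\qquad b(n)=A_1(n)+\frac1{8n}+O(n^{-1-d}).
\]
Since $\Re\alpha-1-d\le-1/4$, the sequence $(-1)^nn^\alpha b(n)$ converges at rate $O(n^{-1/4})$. Thus \eqref{eq:center} holds with some $\gamma_*(\beta)$ in place of $\gamma(\alpha)$, where $\gamma_*$ is holomorphic and polynomially bounded on $\Re\beta>8/5$.

\emph{The value of the limit.} For fixed even $\beta$, Desrosiers and Forrester \cite[Corollary 3 and (21)]{DF} prove, in our normalization, that
\[
\rho(0)/\rho_0(0)=1-2(-1)^N\gamma(\alpha)N^{-\alpha}+O_\beta(N^{-1}+N^{-4\alpha}).
\]
At $z=0$ we have $A_{-1}=A_1$ by symmetry. For fixed real $\beta\ge6$, \eqref{eq:series} and Lemma \ref{lem:local}(a) give $\rho(0)/\rho_0(0)=1-2A_1(N)+o(N^{-\alpha})$. So $\gamma_*(\beta)=\gamma(2/\beta)$ for $\beta=6,8,10,\dots$. By Carlson's theorem, a polynomially bounded holomorphic function on a right half-plane that vanishes at these points is identically zero. This proves the lemma.
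\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Theorem \ref{thm:kol} gives $d_1\ge\dK\ge c\deK$. This suffices if $N$ is bounded. It also suffices if $\alpha>11/10$, because then $\delta_1\asymp\deK$. So let $\alpha\le11/10$ and let $N$ be large.

We work with $n=N$ on the interval $[0,z_*]$ on which $t\ge t_*$, where $t_*$ is a large absolute constant. Put $d=0$ if $\alpha\le3/4$ and $d=1/2$ otherwise, so that $\alpha\le d+3/4$. The law of $\varphi$ is within $O(t^{-d})$ of uniform in total variation. This is trivial for $d=0$, and follows from Lemma \ref{lem:local}(a) for $d=1/2$.

Define
\[
\Theta(z)=\int_0^z\Big(2\sqrt\kappa-\frac{1+\alpha}{2\sqrt\kappa}\Big)dz.
\]
Suppose that $g=O(t^{-s})$ and $g'=O(t^{-s-1}\sqrt\kappa)$, with $1/2\le s\le2$. An integration by parts and \eqref{eq:int} give
\be\label{eq:osc}
\int_0^zg\sqrt\kappa\,e^{-i\Theta}dz=O(t(z)^{-s}).
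\ee

By Lemma \ref{lem:flux}, $A_k'=2ik\sqrt\kappa A_k+\sum_l\D_{kl}A_l$, and a calculation gives
\[
\D_{11}=\frac{3\alpha z}{4\kappa}-\frac{i(1+\alpha)}{2\sqrt\kappa},\qquad\text{so that}\qquad 2i\sqrt\kappa+\D_{11}=i\Theta'-\alpha\frac{t'}t.
\]
Let $b=A_1+\sum_{l\ne1}c_lA_l$, with $c_l=\D_{1l}/(2i(1-l)\sqrt\kappa)=O(1/t)$. Then
\[
b'=\Big(i\Theta'-\alpha\frac{t'}t\Big)b+\sqrt\kappa\sum_lg_lA_l,
\]
where the sum is finite, $g_l=O(t^{-2})$ and $g_l'=O(t^{-3}\sqrt\kappa)$. Multiply by $t^\alpha e^{-i\Theta}$ and integrate. We use \eqref{eq:osc} for $l=0$, and $A_l=O(t^{-d})$ with \eqref{eq:int} for $l\ne0$. This gives
\[
t^\alpha e^{-i\Theta}b=N^\alpha b(0)+O(t^{-1/4}).
\]
At $z=0$ we have $\D_{10}=i/4\sqrt N$, so $c_0(0)=1/8N$. By Lemma \ref{lem:center}, $N^\alpha b(0)=(-1)^N\gamma(\alpha)+O(N^{-1/4})$. Hence
\be\label{eq:A1}
A_1=(-1)^Nt^{-\alpha}e^{i\Theta}\big(\gamma(\alpha)+O(t^{-1/4})\big)-c_0.
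\ee

To see this oscillation in $\rho$, apply Lemma \ref{lem:flux} to $F(\varphi)=\varphi e^{i\varphi}$:
\[
\big(e^{-i\Theta}\E F\big)'=e^{-i\Theta}\Big(2\sqrt\kappa A_1-2\pi Ne^{2i\theta}\rho+\E\Big[\D F+\frac{i(1+\alpha)}{2\sqrt\kappa}F\Big]\Big).
\]
Replacing the law of $\varphi$ by the uniform law, the last expectation becomes $\sqrt\kappa\,(g+O(t^{-1-d}))$, with $g$ as in \eqref{eq:osc} for $s=1$. Its contribution to the integral over $[0,z_*]$ is $O(1)$ if $d=1/2$, and $O(\log N)$ if $d=0$. The left side contributes $O(1)$, and so does the term $c_0$ in \eqref{eq:A1}.

Since $2\pi N\rho_0=(\Theta-2\theta)'+O(\kappa^{-1/2})$, we also have $N\int_0^{z_*}e^{i(2\theta-\Theta)}\rho_0\,dz=O(1)$. Therefore
\[
\pi N\int_0^{z_*}e^{i(2\theta-\Theta)}(\rho-\rho_0)\,dz=(-1)^N\int_0^{z_*}t^{-\alpha}\big(\gamma(\alpha)+O(t^{-1/4})\big)\sqrt\kappa\,dz+O(1+1_{d=0}\log N).
\]
The constant $\gamma(\alpha)$ is bounded below, and we choose $t_*$ so that the $O(t^{-1/4})$ term is at most half of it. As $|t'|\le\frac32\sqrt\kappa$, the main term has modulus at least $c\int_{t_*}^Nt^{-\alpha}dt$. When $d=0$ this is at least $cN^{1/4}$, which absorbs the logarithm. We conclude that
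\[
N\int|\rho-\rho_0|\ \ge\ c\sum_{j=1}^Nj^{-\alpha}-C.
\]

Multiplication by the independent variable $R$ cannot increase total variation distance, so Lemma \ref{lem:radial} gives
\be\label{eq:mix}
\int|\rho-\rho_0|\ \le\ d_1+C\deK.
\ee
Hence $c\sum_{j\le N}j^{-\alpha}\le Nd_1+C$. Since $Nd_1\ge c$ by Theorem \ref{thm:kol}, the right side is $O(Nd_1)$. Thus $d_1\ge c\delta_1$.
\end{proof}

\section{Gaussian Ensembles and Dimension Four}\label{sec:last}

Inequality \eqref{eq:mix} holds for every $\beta$. Together with \eqref{eq:gaussK}, it shows that the upper bounds in Theorems \ref{thm:kol} and \ref{thm:main} also hold for the Gaussian $\beta$-ensemble $H_N/\sqrt N$, for all $N\ge5$ and $\beta>0$. In particular, its mean spectral distribution is within Kolmogorov distance $C(1+2/\beta)/N$ of the semicircle.

The lower bounds in our theorems are false for $N=4$. As $\beta\to0$, the ensemble $S_\beta(4,2)$ tends in total variation to the uniform measure on the sphere of radius $2$ in $\R^4$, and one coordinate of a uniform point on that sphere has density exactly $\fW$. So $d_1(4,\beta)\to0$, while $\deK=\delta_1=1$ for small $\beta$.

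\end{document}
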